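# Short and Optimal Symmetric Tensor Sketches via Colliding Hashes

Claude

*Autonomous unpublished manuscript*

## Abstract

The colliding hash of Wang, Tung, Smola and Anandkumar sketches a symmetric tensor of order $p$ with one hash function shared by all modes. This makes the sketch multiplicative: multiplying polynomials convolves their sketches. Known variance bounds for multiplicative sketches grow like $4^p$, although sketches that distinguish the modes can have length polynomial in $p$. We ask what multiplicativity itself costs. Among all multiplicative linear sketches, the optimal length is $\Theta\big(\binom{p}{\lfloor p/2\rfloor}/\varepsilon^2\big)$ for estimating a contraction $T(u,\dots,u)$, $e^{p\pm O(\sqrt p)}$ for a Euclidean embedding of constant distortion, and $\Theta\big(\binom{2p}{p}\big)$ for a norm estimate of bounded variance. A colliding hash that hashes each index several times attains all three bounds. We also determine the optimal distortion exponent at shorter lengths.

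## 1 Introduction

Symmetric tensors such as empirical moments and Taylor coefficients are often built from vectors by addition and symmetrized multiplication. It is useful to carry out these operations inside a sketch. The *colliding hash* of Wang et al. [18] allows this. It was introduced to save FFTs in tensor decomposition, by sending all permutations of an index tuple to the same bucket. As a by-product, it is a homomorphism from the polynomial ring to a convolution algebra. Any arithmetic circuit can therefore be run directly on sketches.

The variance bound stated in [18] is $4^p/b$ for order $p$ and length $b$. The same factor appears in Gunn's recent sketch of arithmetic circuits [7]. Without multiplicativity, length polynomial in $p$ is possible [1]. Is the factor $4^p$ a defect of the analysis, of the construction, or of every sketch that respects multiplication? We show that exponential length is unavoidable, and that the best base is $2$, $e$ or $4$, depending on the task.

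The contributions are the following.

**Contractions at length $2^p$:** We damp each Fourier coefficient of the sketch by a Gaussian weight that depends on the query. This reduces the sufficient length from $4^p/\varepsilon^2$ to $O(2^p/(\sqrt p\,\varepsilon^2))$, and a query still takes a single FFT. No multiplicative sketch does better by more than an absolute constant, whatever its decoder.

**Norms at length $e^p$:** The Euclidean norm of the sketch concentrates long before its variance is small. Length $e^{p+O(\sqrt p)}$ suffices, and every multiplicative sketch needs $e^{p-O(\sqrt p)}$.

**The limit of variance bounds:** For the variance of a norm estimate, the factor $\binom{2p}p$ is optimal. Thus no second-moment analysis, of any multiplicative sketch, can reach the true length $e^p$.

**Distortion of shorter sketches:** At length $e^{\eta p}$ with $0<\eta<1$, the best distortion is $\exp(p(\eta-1-\log\eta)+O_\eta(\log p))$. At polynomial length it is at least $p^{p(1-o(1))}$.

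**Related Works:** TensorSketch [13, 14] uses independent hashes for the modes. Its variance factor is $3^p$ with real signs [2] and $2^p$ with complex signs [17]. It can be made multiplicative by storing a sketch for every subset of modes, but this costs a further factor $\binom p{\lfloor p/2\rfloor}$ and leads back to base $4$. Gunn [7] evaluates polynomials in random complex directions and proves a variance bound of $4^p$. We know of no earlier multiplicative sketch with a proved base below $4$ for these tasks.

Exponential lower bounds are known for particular sketches [1] and for Kronecker product queries [11]. Our model does not restrict measurements to products. The closest lower bound in spirit is that of Koutis and Williams [9], on the dimension of commutative algebras that detect multilinear monomials. The link between small algebraic computations and small spaces of partial derivatives goes back to Nisan and Wigderson [12]; see also Pratt [15].

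Several tools come from elsewhere. Hashing an index several times is the device behind sparse Johnson–Lindenstrauss maps [8]. That entropy, not variance, governs the sample size of a heavy-tailed mean is the theme of Chatterjee and Diaconis [4]. We use inequalities of Weissler and Bayart [19, 3] and of Lieb and Solovej [10]. Janson, Peetre and Rochberg [6] related Schatten norms of Hankel forms to Gaussian norms of their symbols. We need such a comparison with constant one and for vector-valued symbols, and we prove that form in Appendix B.

## 2 Preliminaries

Throughout, $p\ge2$, the letters $c,C$ denote absolute constants, and $\Lambda_p=\binom p{\lfloor p/2\rfloor}=\Theta(2^p/\sqrt p)$. We count exact arithmetic operations and use fully random hash functions.

**Symmetric tensors and forms.** Let $\mathcal S^j$ be the space of real symmetric tensors of order $j$ on $\mathbb R^n$. We identify $T\in\mathcal S^j$ with the form $T(x)=T(x,\dots,x)=\sum_\alpha c_\alpha x^\alpha$. Its Frobenius norm satisfies
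$$\|T\|^2=\sum_\alpha|c_\alpha|^2\,\alpha!/j!.\tag{1}$$
Multiplication of forms is the symmetrized tensor product, so $\|TT'\|\le\|T\|\|T'\|$. The tensor $u^{\otimes j}$ is the form $\ell_u^j$, where $\ell_u(x)=\sum_iu_ix_i$. We write $d=\dim\mathcal S^p=\binom{n+p-1}p$.

A standard complex Gaussian vector $g$ has independent entries with $\mathbb E|g_i|^2=1$. For $T\in\mathcal S^p$ we have $\mathbb E|T(g)|^2=p!\,\|T\|^2$. Also $\mathbb E\|g\|^{2p}=p!\,d$.

**Colliding hash.** Given buckets $h(i)\in\mathbb Z_b$ and random roots of unity $\sigma_i$, the symmetric sketch of [18] adds $\sigma_{i_1}\cdots\sigma_{i_p}T_{i_1\dots i_p}$ to bucket $h(i_1)+\dots+h(i_p)$. Equivalently, it substitutes $x_i\mapsto\sigma_iz^{h(i)}$ and computes in $\mathbb C[z]/(z^b-1)$.

**Multiplicative sketches.** Our lower bounds use only one property of this construction.

**Definition 1.** A *multiplicative sketch of length $b$* is a random family of linear maps $\varphi_j:\mathcal S^j\to\mathbb R^b$, $0\le j\le p$, such that in every realization
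$$\varphi_j(T)=0\ \Longrightarrow\ \varphi_{j+1}(\ell\, T)=0\qquad\text{for all } j<p \text{ and all linear forms }\ell.$$
It has *distortion $K$* if every $T\in\mathcal S^p$ satisfies $\|T\|^2/K\le\|\varphi_p(T)\|^2\le2\|T\|^2$ with probability at least $2/3$.

The first condition says that the sketch of $\ell T$ is determined by $\ell$ and the sketch of $T$. Every homomorphism into a finite-dimensional algebra qualifies. Examples are point evaluations, truncated Taylor arithmetic, substitution of commuting matrices, and applying one projection to all modes. The length bounds the sketch in every degree, so it measures working memory. A finished sketch can always be compressed further.

## 3 Short sketches via colliding hashes

### 3.1 Hashing each index several times

The original hash weights a monomial with repeated variables differently from (1). The discrepancy is bounded at order three, but it can be as large as $p!$ in general.

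In fact the bound $4^p/b$ in [18, Lemma 1] fails as stated for $p\ge9$. Take $A=\sqrt{p!}\,x_2\cdots x_{p+1}$ and $B=x_1^p$. These are orthogonal unit tensors. The estimate of $\langle A,B\rangle$ in that lemma has modulus $\sqrt{p!}$ with probability $1/b$ and vanishes otherwise. Its variance is therefore $p!/b$.

We remove the discrepancy as follows. Let $b$ be prime. For $\kappa=(i,a)\in[n]\times[m]$, draw independently $h(\kappa)$ uniform in $\mathbb Z_b$ and $\sigma_\kappa$ uniform on the unit circle. The *$m$-fold colliding hash* is the substitution
$$x_i\ \mapsto\ m^{-1/2}\sum_{a=1}^m\sigma_{(i,a)}z^{h(i,a)}\in\mathbb C[z]/(z^b-1).$$
It is a multiplicative sketch of length $2b$. Let $s_T\in\mathbb C^b$ be the coefficient vector of the image of $T$. Let $\hat s_T(t)$ be the value of that image at $z=\omega^t$, where $\omega=e^{2\pi i/b}$. We estimate $\|T\|^2$ by
$$Q(T)=\frac{\|s_T\|^2}{p!}=\frac1{b\,p!}\sum_{t\in\mathbb Z_b}|\hat s_T(t)|^2 .$$
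Sketching $u^{\otimes p}$ takes $O(m\,\mathrm{nnz}(u)+b\log b)$ operations when $b\ge p$.

### 3.2 Damped contractions

The natural estimate of $T(u)$ averages $\bar g_t^{\,p}\hat s_T(t)/p!$ over $t$, where $g_t=\hat s_{\ell_u}(t)$. Its variance comes from rare frequencies with $|g_t|^2\approx2p$. We suppress those frequencies and rescale.

> **Algorithm 1** (Damped contraction)
>
> 1. **Input:** the transformed sketch $\hat s_T$, the hashes $h,\sigma$, and a unit vector $u\in\mathbb R^n$.
> 2. Sketch $\ell_u$ and compute all $g_t=\hat s_{\ell_u}(t)$ with one FFT.
> 3. **Output:** the real part of $\dfrac{2^{p+1}}{b\,p!}\displaystyle\sum_{t\in\mathbb Z_b}e^{-|g_t|^2}\,\bar g_t^{\,p}\,\hat s_T(t)$.

A query takes $O(m\,\mathrm{nnz}(u)+b\log b)$ operations. Table 1 summarizes the guarantees.

*Table 1: Lengths of multiplicative sketches, for large $n$.*

| Task | Sufficient by [7] | Optimal |
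|---|---|---|
| $T(u,\dots,u)$ to within $\varepsilon\lVert T\rVert$ | $O(4^p/\varepsilon^2)$ | $\Theta(2^p/(\sqrt p\,\varepsilon^2))$ |
| Constant distortion | $O(4^p)$ | $e^{p\pm O(\sqrt p)}$ |
| Norm estimate of bounded variance | $O(4^p)$ | $\Theta(4^p/\sqrt p)$ |

## 4 Error analysis

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

### 4.1 Contractions

**Theorem 1.** *Let $0<\varepsilon\le1/50$.*

*(a) Let $m\ge Cp^2/\varepsilon^2$ and let $b\ge C\Lambda_p/\varepsilon^2$ be prime. For every $T\in\mathcal S^p$ and every unit vector $u$, Algorithm 1 returns $T(u)\pm\varepsilon\|T\|$ with probability at least $2/3$.*

*(b) There is $n_0(p,\varepsilon)$, which is $O(p^3)$ for fixed $\varepsilon$, such that the following holds for $n\ge n_0$. Suppose a multiplicative sketch achieves the guarantee in (a) with some decoder that sees $\varphi$, $\varphi_p(T)$ and $u$. Then its length is at least $c\Lambda_p/\varepsilon^2$.*

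The base $2$ extends to arbitrary queries, although we have no efficient decoder for them.

**Proposition 1.** *Let $m\ge Cp^2/\varepsilon^2$ and let $b\ge C2^p/\varepsilon^2$ be prime, where $0<\varepsilon\le1$. For every $B\in\mathcal S^p$ there is a decoder which, for each $T$, estimates $\langle T,B\rangle$ from $s_T$ and the hashes to within $\varepsilon\|T\|\|B\|$ with probability at least $2/3$.*

### 4.2 Norms

**Theorem 2.** *(a) Let $0<\varepsilon\le1$, let $m\ge2p^2/\varepsilon$, and let $b$ be a prime with*
$$b\ge120\,\varepsilon^{-2}\exp\Big(p+\sqrt{2p\log(24/\varepsilon)}\Big).$$
*Then each $T\in\mathcal S^p$ satisfies $|Q(T)-\|T\|^2|\le\varepsilon\|T\|^2$ with probability at least $2/3$.*

*(b) Let $n\ge p^2$. A multiplicative sketch of length $b$ and distortion $K$ satisfies*
$$\big((p+1)b\big)^{1-\theta}\ \ge\ \tfrac13\,(3200eK)^{-\theta}\,\theta^{-\theta p}\qquad\text{for all }\theta\in(0,1).\tag{2}$$
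*In particular, distortion $2$ requires $b\ge e^{p-C\sqrt p}$.*

Inequality (2) is also sharp at shorter lengths.

**Theorem 3.** *Fix $\eta\in(0,1)$, and let $p\to\infty$ with $n\ge p^2$. The least distortion of a multiplicative sketch of length $\lfloor e^{\eta p}\rfloor$ is $\exp\big(p(\eta-1-\log\eta)+O_\eta(\log p)\big)$. At length $p^{O(1)}$, the distortion is at least $(p/\log p)^pe^{-O(p)}$.*

### 4.3 Variance

**Theorem 4.** *(a) For prime $b>p$ and unit $T$, the $m$-fold colliding hash has $1-\frac{p^2}{2m}\le\mathbb EQ(T)\le1$ and $\operatorname{Var}Q(T)\le\binom{2p}p/b$.*

*(b) Let $n\ge p^2$. If a multiplicative sketch of length $b$ has $\mathbb E\|\varphi_p(T)\|^2\ge1/2$ for all unit $T$, then*
$$\sup_{\|T\|=1}\mathbb E\|\varphi_p(T)\|^4\ge\frac1{4eb}\binom{2p}p .$$

## 5 Numerical comparison

We ran no experiments, but the effect of damping can be computed exactly in the limit $m\to\infty$. In that limit each $\hat s_T(t)$ is distributed as $T(g)$.

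Write a unit tensor as $T=\sum_k\ell_u^kT_k$, where $T_k$ involves only directions orthogonal to $u$. Put $w_k=\|\ell_u^kT_k\|^2$, so that $\sum_k w_k=1$. The second moment of one term of the estimator is $\sum_kw_k\binom{p+k}k$ without damping. With damping it is $(4/3)^{p+1}\sum_kw_k\binom{p+k}k3^{-k}$. Table 2 lists the maxima over $T$.

*Table 2: Worst-case second moment per frequency.*

| Order $p$ | 3 | 5 | 10 |
|---|---|---|---|
| Undamped | 20 | 252 | 184756 |
| Damped | 4.2 | 13.1 | 292.6 |

## 6 Conclusion

Respecting multiplication forces a sketch to have length exponential in the order. Once each index is hashed several times, the colliding hash attains the best base for contractions, for Euclidean embedding and for variance. We leave open whether a nonlinear decoder can estimate $\|T\|$ at a base below $e$, since Theorem 2(b) concerns the Euclidean norm of the sketch. An efficient decoder for Proposition 1 is also open.

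## Appendix A. Proofs of the upper bounds

Assume $\|T\|=1$. Let $\mathbb T^N$ be the torus with $N=nm$ coordinates and its uniform measure. Gradients are taken with respect to the angles. Define the lifted form
$$f(x)=T\Big(\big(m^{-1/2}\textstyle\sum_ax_{(i,a)}\big)_{i\in[n]}\Big)=\sum_\alpha c_\alpha x^\alpha .$$
Then $\hat s_T(t)=f(x_t)$, where $x_t=(\sigma_\kappa\omega^{th(\kappa)})_\kappa\in\mathbb T^N$.

We use two published inequalities.

**Fact 1** (Weissler [19], Bayart [3]). *A homogeneous polynomial $f$ of degree $p$ satisfies $\|f\|_{L^s(\mathbb T^N)}\le(s/r)^{p/2}\|f\|_{L^r(\mathbb T^N)}$ for $0<r<s<\infty$.*

**Fact 2** (Lieb and Solovej [10]). *Let $w$ be uniform on the unit sphere of $\mathbb C^n$. For a unit symmetric tensor $T$ of order $p$ and concave $\Theta:[0,1]\to\mathbb R$, we have $\mathbb E\,\Theta(|T(w)|^2)\ge\mathbb E\,\Theta(|w_1|^{2p})$.*

### A.1 Two technical lemmas

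**Lemma 1.** *Lifting preserves the Frobenius norm. The non-multilinear part of $f$ has squared Frobenius norm at most $p^2/(2m)$. Moreover*
$$\Big(1-\frac{p^2}{2m}\Big)p!\le\mathbb E|f|^2\le p!,\qquad\mathbb E|\nabla f|^2\le p^2\,p!.$$

**Lemma 2.** *For Lipschitz $Z:\mathbb T^N\to\mathbb C$, the average $\mathsf A Z=b^{-1}\sum_tZ(x_t)$ has mean $\mathbb EZ$ and*
$$\operatorname{Var}\mathsf AZ\le\frac{\mathbb E|Z|^2}b+\frac{\mathbb E|\nabla Z|^2}{b^2}.$$
*The last term can be dropped if $Z$ has no nonzero frequency in $b\mathbb Z^N$.*

*Proof of Lemma 1.* The lifted tensor has entry $m^{-p/2}T_{i_1\dots i_p}$ at $((i_1,a_1),\dots,(i_p,a_p))$. At most a fraction $\binom p2/m$ of the tuples $(a_1,\dots,a_p)$ contain a repetition. This gives the first two claims.

Next, $\mathbb E|f|^2=\sum|c_\alpha|^2$. Compare this with (1), where $\alpha!\ge1$ with equality for multilinear $\alpha$. Finally, $\mathbb E|\nabla f|^2=\sum\|\alpha\|_2^2|c_\alpha|^2$ and $\|\alpha\|_2\le p$. ∎

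*Proof of Lemma 2.* For fixed $h$, Fourier expansion gives
$$\mathsf AZ=\sum_{\alpha\in\mathbb Z^N}\hat Z(\alpha)\,\sigma^\alpha\,\mathbf 1\{\alpha\cdot h\equiv0\bmod b\}$$
in $L^2(\sigma)$. The characters $\sigma^\alpha$ are orthonormal, so the variance is $\sum_{\alpha\ne0}|\hat Z(\alpha)|^2\Pr[\alpha\cdot h\equiv0]$. Since $b$ is prime, this probability is $1/b$ unless $\alpha\in b\mathbb Z^N$. In that case $1\le\|\alpha\|_2^2/b^2$. ∎

### A.2 Analysis of damped contractions

*Proof of Theorem 1(a).* Put $v_{(i,a)}=u_i/\sqrt m$ and $g(x)=\sum_\kappa v_\kappa x_\kappa$. Then $\|v\|=1$, $v_\kappa^2\le1/m$ and $f(v)=T(u)$. The algorithm outputs $\operatorname{Re}\mathsf AZ$, where
$$Z(x)=\psi(g(x))f(x),\qquad\psi(g)=\frac{2^{p+1}}{p!}\,\bar g^{\,p}e^{-|g|^2}.$$

*Variance.* Let $S=\sup|\psi|$. We have $\max_{y\ge0}y^ke^{-y^2}=(k/2e)^{k/2}$, so Stirling's bound gives
$$p!\,S^2=4\cdot2^p\,\frac{(p/e)^p}{p!}\le\frac{4\cdot2^p}{\sqrt{2\pi p}}\le C\Lambda_p .$$
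The same formula for $k=p\pm1$ shows that $\psi$ is $5\sqrt p\,S$-Lipschitz. Since $\|v\|=1$, it follows that $|\nabla(\psi\circ g)|\le5\sqrt p\,S$.

Lemma 1 now gives $\mathbb E|Z|^2\le C\Lambda_p$ and $\mathbb E|\nabla Z|^2\le Cp^2\Lambda_p$. As $b\ge p^2$, Lemma 2 yields $\operatorname{Var}\mathsf AZ\le C\Lambda_p/b$. This is at most $\varepsilon^2/12$ when the constant in the hypothesis is large enough.

*Bias.* For a standard complex Gaussian scalar $\xi$, we have $e^{-|g|^2}=\mathbb E_\xi e^{i(\xi\bar g+\bar\xi g)}$. Differentiating $p$ times in $g$ gives
$$\bar g^{\,p}e^{-|g|^2}=\mathbb E_\xi\big[(-i\bar\xi)^pe^{i(\xi\bar g+\bar\xi g)}\big].$$
For $x$ uniform on the circle and real $v$, expanding the exponential gives
$$\mathbb E_x\big[x^ae^{iv(\xi\bar x+\bar\xi x)}\big]=\frac{(iv\xi)^a}{a!}\,j_a(v^2|\xi|^2),\qquad j_a(y)=\sum_{l\ge0}\frac{a!\,(-y)^l}{l!\,(a+l)!}.$$
Here $j_a$ is a normalized Bessel function, and $|j_a|\le1$ on $[0,\infty)$ [16]. Multiplying over the coordinates, we get $\mathbb E[\psi(g(x))x^\alpha]=\gamma_\alpha v^\alpha/\alpha!$ for $|\alpha|=p$, where
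$$\gamma_\alpha=\frac{2^{p+1}}{p!}\int_0^\infty r^pe^{-r}\prod_\kappa j_{\alpha_\kappa}(v_\kappa^2r)\,dr .$$
Replacing the product by $e^{-r}$ would give exactly $1$. We bound the effect of this replacement.

For $0\le y\le1/2$, the alternating series gives $\log j_0(y)=-y+O(y^2)$. It also gives $\log j_a(y)=O(y)$ uniformly in $a$. At most $p$ of the $\alpha_\kappa$ are nonzero. Hence, for $r\le m/2$,
$$\prod_\kappa j_{\alpha_\kappa}(v_\kappa^2r)=\exp\Big(-r+O\Big(\frac{r^2+pr}m\Big)\Big).$$
Choose $r_0$ with $4^{p+1}e^{-r_0/2}=\varepsilon/100$, so that $r_0=O(p+\log(1/\varepsilon))$. The range $r>r_0$ contributes at most $2\cdot4^{p+1}e^{-r_0/2}=\varepsilon/50$ to $|\gamma_\alpha-1|$. On the range $r\le r_0$, the assumption on $m$ makes the relative error at most $\varepsilon/20$. Thus $|\gamma_\alpha-1|\le\varepsilon/10$.

By Cauchy–Schwarz and (1),
$$|\mathbb EZ-f(v)|^2=\Big|\sum_\alpha c_\alpha v^\alpha\Big(\frac{\gamma_\alpha}{\alpha!}-1\Big)\Big|^2\le\sum_\alpha\frac{p!}{\alpha!}v^{2\alpha}\Big|\frac{\gamma_\alpha}{\alpha!}-1\Big|^2 .$$
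The weights $p!\,v^{2\alpha}/\alpha!$ form a multinomial distribution. It gives mass at most $\binom p2\sum_\kappa v_\kappa^4\le p^2/(2m)$ to non-multilinear $\alpha$, and for these the last factor is at most $1$. So the squared bias is at most $\varepsilon^2/100+p^2/(2m)\le\varepsilon^2/4$. Chebyshev's inequality completes the proof. ∎

*Proof of Proposition 1.* Let $\|B\|=1$, and let $B'$ be the multilinear part of its lift. By Lemma 1, $|\langle f,B'\rangle-\langle T,B\rangle|\le p/\sqrt{2m}\le\varepsilon/2$.

Every complex form $f'$ of degree $p$ in $N$ variables satisfies
$$|\langle f',B'\rangle|\le\|f'\|_{L^2}/\sqrt{p!}\le2^{p/2}\|f'\|_{L^1}/\sqrt{p!},$$
by (1) and Fact 1. The Hahn–Banach theorem gives $\psi_0$ with $|\psi_0|\le S:=2^{p/2}/\sqrt{p!}$ and $\mathbb E[\psi_0f']=\langle f',B'\rangle$ for all such $f'$.

Smooth $\psi_0$ by adding independent $N(0,1/p)$ noise to the angles, and multiply the result by $e^{1/2}$. Call this function $\psi$. Its pairings with multilinear monomials of degree $p$ are unchanged, and those with the other monomials of degree $p$ remain zero. Also $|\psi|\le CS$ and $|\nabla\psi|\le C\sqrt p\,S$. By Lemmas 1 and 2, $\mathsf A(\psi f)$ has mean $\langle f,B'\rangle$ and variance at most $C2^p/b$. Chebyshev's inequality applies. ∎

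### A.3 Analysis of the norm estimate

Put $Y=|f|^2/p!$. Then $Q(T)=\mathsf AY$, and $1-p^2/(2m)\le\mathbb EY\le1$ by Lemma 1.

*Proof of Theorem 2(a).* Let $y=\sqrt{2p\log(24/\varepsilon)}$, $M=e^{p+y}$ and $\lambda=y/p$. We use Fact 1 and the inequality $(1+\lambda)\log(1+\lambda)\le\lambda+\lambda^2/2$ to get
$$\mathbb E(Y-M)_+\le M^{-\lambda}\,\mathbb EY^{1+\lambda}\le M^{-\lambda}(1+\lambda)^{(1+\lambda)p}\le e^{-y^2/(2p)}=\varepsilon/24 .$$
By Markov's inequality, $\mathsf A(Y-M)_+\le\varepsilon/4$ with probability at least $5/6$.

The remainder $Z=\min(Y,M)$ has mean in $[1-\varepsilon/4-\varepsilon/24,\,1]$, and $\mathbb EZ^2\le M$. Almost everywhere $|\nabla Z|^2\le4M|\nabla f|^2/p!$, so $\mathbb E|\nabla Z|^2\le4Mp^2$. Since $b\ge p^2$, Lemma 2 gives $\operatorname{Var}\mathsf AZ\le5M/b\le\varepsilon^2/24$. Hence $|\mathsf AZ-\mathbb EZ|\le\varepsilon/2$ with probability at least $5/6$. On both events, $|\mathsf AY-1|\le\varepsilon$. ∎

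*Proof of Theorem 4(a).* The frequencies of $Y$ have entries in $[-p,p]$, so Lemma 2 gives $\operatorname{Var}Q(T)\le\mathbb EY^2/b$. Lemma 1 in degree $2p$ gives $\mathbb E|f^2|^2\le(2p)!\,\|T^2\|^2\le(2p)!$. Therefore $\mathbb EY^2\le\binom{2p}p$. ∎

*Proof of the upper bound in Theorem 3.* Evaluate forms at $B=\lfloor e^{\eta p}/2\rfloor$ independent uniform unit vectors $w\in\mathbb C^n$. This is a multiplicative sketch of length $2B$. Scale it so that $\|\varphi_p(T)\|^2$ is half the sample mean of $Y'=d\,|T(w)|^2$. Since $\mathbb EY'=1$, this is at most $2$ with probability at least $3/4$.

Put $L=\log B-6$ and $M=d(L/n)^p\ge L^p/p!$. For large $p$ we have $0<L\le p$. As $n\ge p^2$,
$$\Pr[|w_1|^2\ge L/n]=(1-L/n)^{n-1}\ge e^{-L-2}.$$
Fact 2 then gives $\mu:=\mathbb E\min(Y',M)\ge Me^{-L-2}$.

The variance of $\min(Y',M)$ is at most $M\mu$. So its sample mean falls below $\mu/2$ with probability at most $4M/(B\mu)\le4e^{-4}<1/12$. The distortion is therefore at most $4e^{L+2}p!/L^p$. Substituting $L=\eta p-O(1)$ gives the claim. ∎

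## Appendix B. Proofs of the lower bounds

### B.1 Contractions

*Proof of Theorem 1(b).* Put $j=\lfloor p/2\rfloor$ and $k=p-j$. Let $R=\lfloor\Lambda_p/(500\varepsilon^2)\rfloor\ge10$ and $\delta=\min\{1/p,(16R)^{-1/(2j)}\}$. For $n\ge n_0:=C\delta^{-2}\log R$, random sampling gives unit vectors $u_1,\dots,u_R$ with $|\langle u_i,u_l\rangle|\le\delta$ for $i\ne l$. For fixed $\varepsilon$ we have $n_0=O(p^3)$.

Draw $i$ uniformly from $[R]$ and $a\sim N(0,I_R)$. Use the query $u_i$ and the tensor
$$T=\ell_{u_i}^{\,k}\sum_{l=1}^Ra_l\,\ell_{u_l}^{\,j}.$$

*The tensor has small norm.* The squared norm of a product of $p$ linear forms is the permanent of their Gram matrix divided by $p!$. Thus, for $l\ne i$,
$$\|\ell_{u_i}^k\ell_{u_l}^j\|^2=\frac1{\Lambda_p}\sum_\nu\binom k\nu\binom j\nu\langle u_i,u_l\rangle^{2\nu}\le\frac{e^{1/4}}{\Lambda_p}.$$
Consequently $\varepsilon^2\,\mathbb E\|T\|^2\le\varepsilon^2(1+e^{1/4}R/\Lambda_p)<0.003$. Markov's inequality gives $\Pr[\varepsilon\|T\|>0.1]\le0.3$.

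*The sketch reveals little.* Fix $\varphi$ and the decoder's randomness. By multiplicativity, $\varphi_p(T)$ is determined by $i$ and $La$, where $L$ is the $b\times R$ matrix with columns $\varphi_j(\ell_{u_l}^j)$. The target is $T(u_i)=\langle a,c_i\rangle$, where $c_i=(\langle u_i,u_l\rangle^j)_l$. Note that $\|c_i-e_i\|\le\sqrt R\,\delta^j\le1/4$.

Suppose $b\le R/16$, and let $\Pi$ be the orthogonal projection onto $\ker L$. Then $\sum_i\|(I-\Pi)e_i\|^2\le R/16$. So at least $7/8$ of the indices have $\|\Pi e_i\|^2\ge1/2$, and hence $\|\Pi c_i\|\ge0.45$.

For such $i$, conditionally on $La$, the target is Gaussian with standard deviation at least $0.45$. Any estimate lies within $0.1$ of it with probability at most $0.18$. The total success probability is then at most $0.3+1/8+0.18<2/3$, a contradiction. Therefore $b>R/16$. ∎

### B.2 An inequality for Hankel matrices

Let $F:\mathbb C^n\to\mathbb C^b$ be a polynomial map of degree at most $p$. For $\tau\ge0$ and $w\in\mathbb C^n$, define the matrix
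$$A(\tau,w)_{(c,\alpha),\beta}=\tau^{(|\alpha|+|\beta|)/2}\,\frac{\partial^{\alpha+\beta}F_c(w)}{\sqrt{\alpha!\,\beta!}},\qquad c\in[b],\quad|\alpha|,|\beta|\le p .$$
Let $\Phi_q(\tau,w)$ be the sum of the $q$-th powers of its singular values.

**Lemma 3.** *For $0<q\le2$, we have $\mathbb E\|F(\sqrt{2/q}\,g)\|^q\le\Phi_q(1/2,0)$. Equality holds for $q=2$, and also for $q=4$.*

*Proof.* We compare the $\tau$-derivative of $\Phi=\Phi_q$ with its Laplacian in $w$. Assume $F\ne0$.

*Structure.* Let $a_i$ be the commuting lowering matrices $a_ie_\alpha=\sqrt{\alpha_i}\,e_{\alpha-e_i}$. On rows, they act as the identity on the index $c$. Put $D=\sum_ia_i^*a_i=\operatorname{diag}(|\alpha|)$ and $A_i=\partial_{w_i}A$. For $\tau>0$, comparing entries gives
$$\sqrt\tau A_i=a_iA=Aa_i^*,\qquad A(\tau,w)=\tau^{D/2}A(1,w)\,\tau^{D/2}.\tag{3}$$
So $A(\tau,w)$ arises from $A(\tau,0)$ by left multiplication with $\exp(\sum_i w_ia_i/\sqrt\tau)$. It also arises by right multiplication with $\exp(\sum_i w_ia_i^*/\sqrt\tau)$.

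Hence the row and column spaces of $A$ do not depend on $w$, and its rank is constant on $\tau>0$. In particular $\Phi$ is smooth there.

Fix $(\tau,w)$ and take a singular value decomposition $A=\sum_k\rho_ku_kv_k^*$ with all $\rho_k>0$. We can write $A_i=\sum_{k,l}X^i_{kl}u_kv_l^*$. Put $\lambda_k=\rho_k^2$ and $\chi(t)=t^{q/2-1}$.

*The derivative in $\tau$.* By (3), $\partial_\tau A=(DA+AD)/(2\tau)$. Also $a_iu_k=\sqrt\tau A_iv_k/\rho_k$ and $a_iv_k=\sqrt\tau A_i^*u_k/\rho_k$. First-order perturbation gives
$$\partial_\tau\Phi=\frac q{2\tau}\sum_{i,k}\rho_k^q\big(\|a_iu_k\|^2+\|a_iv_k\|^2\big)=q\sum_{i,k,l}|X^i_{kl}|^2\,\frac{\chi(\lambda_k)+\chi(\lambda_l)}2.\tag{4}$$

*The Laplacian in $w$.* In the bases $(u_k)$ and $(v_l)$, the matrix $A(\tau,w+\zeta e_i)$ is a holomorphic invertible square matrix $\Sigma+\zeta X+O(\zeta^2)$. Here $\Sigma=\operatorname{diag}(\rho_k)$ and $X=X^i$. Its Gram matrix is
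$$\Sigma^2+\zeta\Sigma X+\bar\zeta X^*\Sigma+|\zeta|^2X^*X,$$
up to terms in $\zeta^2$ and $\bar\zeta^2$ and terms of higher order.

Let $H(t)=t^{q/2}$. The Daleckii–Krein formula [5] gives, for Hermitian $E$,
$$\operatorname{tr}H(\Sigma^2+E)=\sum_kH(\lambda_k)+\sum_kH'(\lambda_k)E_{kk}+\frac12\sum_{k,l}\frac{H'(\lambda_k)-H'(\lambda_l)}{\lambda_k-\lambda_l}|E_{kl}|^2+O(\|E\|^3).$$
Quotients are read as derivatives when $\lambda_k=\lambda_l$. Extracting the coefficient of $|\zeta|^2$, we obtain
$$\partial_{w_i}\partial_{\bar w_i}\Phi=\sum_{k,l}|X_{kl}|^2\Big(H'(\lambda_l)+\lambda_k\frac{H'(\lambda_k)-H'(\lambda_l)}{\lambda_k-\lambda_l}\Big)=\frac q2\sum_{k,l}|X_{kl}|^2\,\frac{H(\lambda_k)-H(\lambda_l)}{\lambda_k-\lambda_l}.$$
Since $H'=\frac q2\chi$, this says
$$\frac4q\sum_i\partial_{w_i}\partial_{\bar w_i}\Phi=q\sum_{i,k,l}|X^i_{kl}|^2\int_0^1\chi\big((1-t)\lambda_k+t\lambda_l\big)\,dt.\tag{5}$$

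*Comparison.* For $0<q\le2$ the function $\chi$ is convex, so (5) is at most (4). For $q\in\{2,4\}$ it is affine, so the two are equal.

Let $W_t$ be Brownian motion in $\mathbb C^n$ with $W_1$ distributed as $g$. Its generator is $\sum_i\partial_{w_i}\partial_{\bar w_i}$. By Itô's formula, $\Phi(\frac12-t,\,2W_t/\sqrt q)$ is a local supermartingale on $[0,\frac12)$. For $q\in\{2,4\}$ it is a local martingale.

This process is nonnegative, continuous up to $t=\frac12$, and dominated by a polynomial in $\sup_{t\le 1/2}\|W_t\|$. Dominated convergence gives $\mathbb E\,\Phi(0,\sqrt{2/q}\,g)\le\Phi(\frac12,0)$, with equality for $q\in\{2,4\}$. Finally, the only nonzero column of $A(0,w)$ is $F(w)$ padded with zeros, so $\Phi(0,w)=\|F(w)\|^q$. ∎

### B.3 Norms and variance

Fix a realization of a multiplicative sketch and extend each $\varphi_j$ complex-linearly. For real $T_1,T_2$ we then have
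$$\|\varphi_p(T_1+iT_2)\|^2=\|\varphi_p(T_1)\|^2+\|\varphi_p(T_2)\|^2.\tag{6}$$
Put $F(z)=\varphi_p(\ell_z^p)$ and $V=\mathbb E\|F(g)\|^2$. Then $V=p!\operatorname{tr}(\varphi_p^*\varphi_p)$.

**Lemma 4.** *For $0<\theta<1$,*
$$\mathbb E\|F(g)\|^{2\theta}\le\theta^{\theta p}\big((p+1)b\big)^{1-\theta}V^\theta,\qquad\mathbb E\|F(g)\|^4\ge\binom{2p}p\frac{V^2}b .$$

*Proof.* Since $F$ is homogeneous, $A(1/2,0)$ vanishes unless $|\alpha|+|\beta|=p$. It is therefore a direct sum of blocks $B_0,\dots,B_p$ indexed by $j=|\beta|$.

For $|\alpha|=p-j$, the derivative $\partial^\alpha F(z)$ is a constant multiple of $\varphi_p(x^\alpha\ell_z^j)$. By multiplicativity, this is a fixed linear function of $\varphi_j(\ell_z^j)$. So every component of every such derivative lies in the span of $b$ fixed polynomials in $z$. The rows of $B_j$ are rescaled coefficient vectors of these components. Hence $\operatorname{rank}B_j\le b$.

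For $|\gamma|=p$, Vandermonde's identity gives $\sum_{\alpha+\beta=\gamma,\,|\beta|=j}1/(\alpha!\beta!)=\binom pj/\gamma!$. Also $V=\sum_\gamma\|\partial^\gamma F(0)\|^2/\gamma!$. Therefore $\|B_j\|_F^2=2^{-p}\binom pjV$.

In total, $A(1/2,0)$ has rank at most $(p+1)b$ and squared Frobenius norm $V$. Lemma 3 with $q=2\theta$, together with Hölder's inequality, gives
$$\theta^{-\theta p}\,\mathbb E\|F(g)\|^{2\theta}\le\Phi_{2\theta}(1/2,0)\le\big((p+1)b\big)^{1-\theta}V^\theta .$$
Lemma 3 with $q=4$, together with Cauchy–Schwarz in each block, gives
$$4^{-p}\,\mathbb E\|F(g)\|^4=\Phi_4(1/2,0)\ge\sum_j\frac{\|B_j\|_F^4}b=4^{-p}\binom{2p}p\frac{V^2}b.\qquad∎$$

Below, $w=g/\|g\|$. It is uniform on the complex unit sphere and independent of $\|g\|$, and $\|F(g)\|=\|g\|^p\|F(w)\|$.

*Proof of Theorem 2(b).* Let $G$ be a standard Gaussian element of $\mathcal S^p$, with $G$, $w$ and $\varphi$ independent. Consider the events
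$$\mathcal E_1:\ \|\varphi_p(G)\|^2\le2\|G\|^2,\qquad\mathcal E_2:\ \|F(w)\|^2\ge1/(2K).$$
The real or the imaginary part of $w^{\otimes p}$ has squared norm at least $1/2$. By (6) and the distortion assumption, each event has probability at least $2/3$. So both hold with probability at least $1/3$. Fix a realization of $\varphi$ for which each has conditional probability at least $1/3$.

We first bound $V$. Since $\Pr[\|G\|^2>6d]\le1/6$, we have $\|\varphi_p(G)\|^2\le12d$ with probability at least $1/6$. Let $\mu_k$ be the eigenvalues of $\varphi_p^*\varphi_p$. Then
$$\frac16\le e\,\mathbb E\,e^{-\|\varphi_p(G)\|^2/(12d)}=e\prod_k\Big(1+\frac{\mu_k}{6d}\Big)^{-1/2}\le e\Big(1+\frac{\sum_k\mu_k}{6d}\Big)^{-1/2}.$$
Thus $\sum_k\mu_k\le1600d$. As $n\ge p^2$, this gives $V\le1600\,p!\,d\le1600\,e^{1/2}n^p$.

Next, $\|g\|^2$ has the Gamma distribution with shape $n$, so $\mathbb E\log\|g\|^2\ge\log n-1/n$. Jensen's inequality gives $\mathbb E\|g\|^{2\theta p}\ge n^{\theta p}e^{-\theta/2}$. Using $\mathcal E_2$, we obtain
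$$\mathbb E\|F(g)\|^{2\theta}\ge\tfrac13(2K)^{-\theta}n^{\theta p}e^{-\theta/2}.$$
Comparison with Lemma 4 proves (2).

For the last claim, take $K=2$ and $\theta=1-\lambda$ with $\lambda=p^{-1/2}$. Then $\theta^{-\theta p}\ge e^{p\lambda(1-\lambda)}$. Raising (2) to the power $1/\lambda$ gives $(p+1)b\ge e^{p-C\sqrt p}$. The factor $p+1$ is absorbed into the constant. ∎

*Proof of the lower bounds in Theorem 3.* Rearranging (2) gives
$$K\ge c\,3^{-1/\theta}\,\theta^{-p}\big((p+1)b\big)^{-(1-\theta)/\theta}.$$
For $b\le e^{\eta p}$, take $\theta=\eta$. For $b=p^{O(1)}$, take $\theta=(\log p)/p$. ∎

*Proof of Theorem 4(b).* We have $\mathbb E\|g\|^{4p}\le(1+p/n)^p(p!\,d)^2\le e\,(p!\,d)^2$. Lemma 4 therefore gives, for every realization,
$$\mathbb E_w\|F(w)\|^4\ge\frac1{eb}\binom{2p}p\Big(\frac V{p!\,d}\Big)^2 .$$
Summing the hypothesis over an orthonormal basis of $\mathcal S^p$ gives $\mathbb E_\varphi V\ge p!\,d/2$. By Jensen's inequality, $\mathbb E_{w,\varphi}\|F(w)\|^4\ge\binom{2p}p/(4eb)$.

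Let $U$ be the supremum in the theorem, and write $w^{\otimes p}=T_1+iT_2$. By (6) and Minkowski's inequality,
$$\big(\mathbb E_\varphi\|F(w)\|^4\big)^{1/2}\le U^{1/2}\big(\|T_1\|^2+\|T_2\|^2\big)=U^{1/2}.$$
Hence $U\ge\binom{2p}p/(4eb)$. ∎
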